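\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\title{Brickwork random circuits have nearly as many jointly Porter-Thomas outputs as gates in polynomial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single output probability of a deep random circuit is close to Porter-Thomas in total variation distance. We determine, up to logarithmic factors, how many outputs can have this property jointly. Consider a brickwork circuit on $n$ qubits with $G$ Haar random gates. Assume its depth is at least $n$ on a chain, or $n^3$ on a ring, and at most $\exp(n^c)$ for a small constant $c$. We show that any $G/\operatorname{polylog}G$ output probabilities are jointly within distance $1/G$ of independent Porter-Thomas variables, whereas any $15G+1$ of them are at distance one. The reason is a pointwise lower bound on the joint density of the amplitudes. This bound also shows that the output state looks Haar random to any experiment making $G/\operatorname{polylog}G$ adaptive exact amplitude queries and single-copy measurements, chosen from a countable list. In particular, $\widetilde\Theta(G)$ samples are necessary and sufficient to tell the output of an unknown circuit from uniform, although the circuit is a unitary design only to order $O(G/n)$. The proof constructs a flow on the gate angles that steers all the amplitudes to prescribed values with a known Jacobian.
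\end{abstract}

\section{Introduction}

In random circuit sampling, a device applies a random circuit $U$ to $|0^n\rangle$ and measures. The result is a bitstring $b$, drawn with probability $p_U(b)=|\langle b|U|0^n\rangle|^2$. The usual model for the numbers $2^np_U(b)$ treats them as independent exponential, or Porter-Thomas, variables \cite{Boixo}. Sen and Hunter-Jones \cite{SH} and Hung \cite{Hung} recently justified this model in total variation (TV) distance for one fixed bitstring and brickwork circuits of polynomial depth.

A verifier, however, computes many output probabilities of the same circuit, at bitstrings that the circuit itself has selected. The model must fail at some point, since a circuit with $G$ two-qubit gates has only $15G$ real parameters. This leads to our question.
\begin{center}
\emph{How many outputs of one random circuit can be inspected exactly\\ before they stop looking Porter-Thomas?}
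\end{center}
For sufficiently deep brickwork circuits, the parameter count gives the answer up to logarithmic factors. Write $d=2^n$.

\begin{theorem}[Joint density bound]\label{thm:main}
There are constants $c,C>0$ such that the following holds for all large even $n$. Let $U$ be a brickwork random circuit with $G$ gates and depth $l\le\exp(n^c)$, either on a chain with $l\ge n$ or on a ring with $l\ge n^3$. Put $N_*=G/\log^CG$. For any orthonormal vectors $\phi_1,\dots,\phi_N$ with $N\le N_*$, the vector $Z=\sqrt d\,(\langle\phi_i|U|0^n\rangle)_{i\le N}$ satisfies
\begin{equation}\label{eq:main}
\Pr[Z\in\mathcal A]\ge(1-G^{-2})\int_{\mathcal A}\pi^{-N}e^{-|z|^2}\,dz
\end{equation}
for every Borel set $\mathcal A\subseteq\{z\in\C^N:|z|^2\le10N_*\}$. In particular, for distinct bitstrings $b_1,\dots,b_N$, the vector $(d\,p_U(b_i))_{i\le N}$ is within TV distance $1/G$ of $N$ independent exponential variables of mean one.
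\end{theorem}

The error in \eqref{eq:main} is multiplicative, even for exponentially unlikely sets $\mathcal A$. This lets us treat vectors $\phi_i$ that depend on the circuit.

\begin{theorem}[Adaptive experiments]\label{thm:adaptive}
Under the hypotheses of Theorem~\ref{thm:main}, consider an experiment on a state $\psi$ with at most $N_*$ steps. Each step is chosen adaptively from a fixed countable list. It either returns an amplitude $\langle\phi|\psi\rangle$ exactly, or measures a fresh copy of $\psi$ with a finite POVM. Then the transcripts for $\psi=U|0^n\rangle$ and for Haar random $\psi$ are within TV distance $1/G$.
\end{theorem}

For example, the list of pairs $(b_i,p_U(b_i))$ from a noiseless cross-entropy experiment with $N_*/2$ samples has nearly its Haar distribution. Both theorems are sharp up to the logarithms.

\begin{theorem}[Converse]\label{thm:converse}
Under the same hypotheses, if $15G<N<d$, then the joint law of any $N$ distinct output probabilities is at TV distance one from its Haar counterpart and from the Porter-Thomas product law. Moreover, a test that does not know $U$ can distinguish $O(G\log G)$ samples from $p_U$ from uniform samples, with error probability $O(1/G)$.
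\end{theorem}

Since $N$ samples from an unknown Haar random state are within distance $N^2/d$ of uniform, the number of samples needed for the last task is $\widetilde\Theta(G)$.

We build on the theory of unitary designs \cite{BHH}. Baer and Haah \cite{BH} proved a constant spectral gap for brickwork circuits. Li \cite{Li} then showed that, in our range of depths, their design order on a chain is $\Theta(l)=\Theta(G/n)$. This makes $\Omega(G/n)$ copies of the output state indistinguishable from Haar, even under joint measurements, and it is the best earlier lower bound we know on the number of samples. For single-copy measurements, Theorem~\ref{thm:adaptive} goes further by a factor $n/\operatorname{polylog}G$. For exact amplitudes, a design property alone gives no TV bound, because a design can have finite support.

The closest works are \cite{SH} and \cite{Hung}. For one output probability of a brickwork circuit that forms a $k$-design, they obtain TV distance $O(\sqrt{\log k/k})$ and $O(k^{-1/2})$, respectively. Hung also treats linear combinations of two probabilities in Kolmogorov distance, and obtains exponential rates for designs that are exactly Haar invariant on $\log k+O(1)$ qubits. We take from these papers the plan of using a design for the moments and the continuous randomness of the gates for regularity. They draw that regularity from a few gates, and we have to use nearly all of them. In related work, Hunter-Jones and Haferkamp \cite{HH} analyze the linear cross-entropy score. Nietner et al.\ \cite{Nietner} show that $p_U$ is far from uniform and hard to learn from statistical queries. The first part of Theorem~\ref{thm:converse} is a familiar dimension count, as in \cite{Haferkamp}.

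\subsection{Technical Overview}

We insert $D=G/\operatorname{polylog}G$ single-qubit rotations into the circuit, which does not change its law. The $N$ amplitudes become a function $F$ on a torus of dimension $D$. Given a target value, we move the angles so that $F$ travels to the target along a straight line. Suppose this flow works from most starting points and changes volume by the ratio of Gaussian densities. Then the density of $F$ at the target is at least nearly Gaussian. Section~\ref{sec:combined} makes this deduction. Three steps supply the flow.

\emph{A vector field.} To move $F$ with velocity $\zeta$ we need a field $v$ with
\[
(\nabla F)\,v=\zeta,\qquad \dv v\approx-F\cdot\zeta .
\]
In Section~\ref{sec:field} we solve these equations in a model where the derivatives of $F$ are independent Gaussians. We start from the shortest solution of the first equation and correct it repeatedly by inverting the Laplacian. In suitable analytic norms, the corrections contract as long as $N\le D/\operatorname{polylog}D$.

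\emph{Transfer to the circuit.} The flow visits exponentially rare points of the torus, which the moments of a design cannot control directly. However, its trajectory is close to a polynomial of low degree in the derivatives at the starting point. Along such a path, $F$ is approximated by a polynomial of degree $\sqrt D\operatorname{polylog}D$. Section~\ref{sec:moments} shows that a design of about this order suffices.

\emph{Following the flow.} Section~\ref{sec:flow} shows that the true trajectory stays next to the polynomial path.

Several of these ideas have a history. Transport by solving a divergence equation is due to Moser \cite{Moser}. L\"uscher \cite{Luscher} solves such equations perturbatively on products of compact groups, and approximate transport maps are used for random matrices in \cite{BFG}. We rely on $F$ being a Laplace eigenfunction, which is the starting point of Meckes's normal approximation \cite{Meckes}. Universality of dynamics is proved by Taylor expansion in \cite{DG}. The passage from a one-sided bound to adaptive experiments follows \cite{Patarin,CCHL}.

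Our results are asymptotic, and the exponent $C$ is large. We do not know whether the threshold is $\Theta(G)$. Smaller depths are also open. On a chain with $C\log n\le l\le n$, our proof gives the density bound only for $l^2/\operatorname{polylog}l$ amplitudes. On a ring, we assume $l\ge n^3$ only because the design bound of \cite{Li} is stated for chains.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. Dot products and transposes of complex vectors involve no conjugation.

\begin{definition}[Brickwork circuits]
Let $n$ be even. Odd layers act on the pairs $(1,2),(3,4),\dots$ and even layers on $(2,3),(4,5),\dots$. On a ring, even layers also act on $(n,1)$; on a chain they do not. The gates are independent and Haar distributed in $\mathrm{SU}(4)$. At depth $l$ there are $G=\Theta(nl)$ gates.
\end{definition}

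\begin{definition}[Approximate designs]
A random unitary is an $\varepsilon$-approximate $k$-design if $\big|\E|Q|^2-\E_{\rm Haar}|Q|^2\big|\le\varepsilon\,\E_{\rm Haar}|Q|^2$ for every homogeneous polynomial $Q$ of degree at most $k$ in its entries.
\end{definition}

This is equivalent to the usual relative-error definition \cite[Lemma 3]{Li}. It is preserved when independent gates are added on either side.

\begin{theorem}[Spectral gap {\cite[Theorem 1.3, Lemma 1.4]{BH}}]\label{thm:gap}
In every finite-dimensional unitary representation of $\mathrm{PU}(d)$, the mean of $\lambda$ consecutive brickwork layers is within $O(e^{-\Omega(\lambda)})$ of the Haar mean in operator norm, with absolute constants. Consequently, depth $O(nk+\log(1/\varepsilon))$ gives an $\varepsilon$-approximate $k$-design.
\end{theorem}

This is proved for chains. It holds on a ring too, since the extra gate multiplies the mean of two layers by a projection that fixes all Haar invariant vectors.

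\begin{theorem}[Optimal design depth {\cite[Theorem 2]{Li}}]\label{thm:li}
On a chain, for large $n$ and $2\le k\le2^n$, depth $O(k+\log(n/\varepsilon))$ gives an $\varepsilon$-approximate $k$-design.
\end{theorem}

We also use three standard facts.
\begin{itemize}
\item[(F1)] A polynomial $Q$ of degree $q$ in independent Gaussians has $\|Q\|_{L^s}\le s^{q/2}\|Q\|_{L^2}$ for $s\ge2$ \cite{Janson}.
\item[(F2)] For $m\le D$, the singular values of an $m\times D$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\item[(F3)] If $N+N'\le d$, an $N\times N'$ block $A$ of a Haar unitary has density
\[
\pi^{-NN'}\prod_{i=1}^N\frac{(d-i)!}{(d-N'-i)!}\,\det(I-AA^\dagger)^{d-N-N'}
\]
on $|A|\le1$ \cite{Collins}. This is at most $(d/\pi)^{NN'}e^{-(d-N-N')\tr AA^\dagger}$.
\end{itemize}

\subsection{The amplitudes as a function on a torus}

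Let $C_0$ be a large constant, fixed in Section~\ref{sec:flow}. Let $D$ be a sufficiently large integer, and put
\[
L=\lceil\log D\rceil,\qquad M=D/L^{11},\qquad m=2N,\quad\text{where }N\le D/L^{12}.
\]
Our standing hypothesis on the circuit is the following.
\begin{itemize}
\item[(H)] We have $n,l\ge L^{C_0}$ and $nl\ge DL^{C_0}$. For some $k\ge\sqrt D\,L^{C_0}$, the first $\lfloor l/4\rfloor$ layers and the last $\lfloor l/4\rfloor$ layers are both $2^{-k}$-approximate $k$-designs.
\end{itemize}
Let $W$ be the last $\lfloor l/4\rfloor$ layers, and call everything before $W$ the \emph{prefix}. Cut the middle layers into blocks of $\lambda=\lfloor L^{C_0}/8\rfloor$ layers. Choose $D$ distinct positions, each consisting of a qubit and the end of a block, and number them in time order. By (H) there are enough positions.

Insert $e^{i\theta_a\sigma^z}$ at position $a$, and let $\psi(\theta)$ be the resulting state just before $W$. For $S\subseteq[D]$ put $\psi_S=\psi(\frac\pi2 1_S)$. Then
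\[
\psi(\theta)=\sum_Sc_S(\theta)\psi_S,\qquad c_S(\theta)=\prod_{a\in S}\sin\theta_a\prod_{a\notin S}\cos\theta_a .
\]
Define $Xr=\sqrt{2d}\,(\langle\phi_i|W|r\rangle)_{i\le N}\in\C^N=\R^m$ and $x_S=X\psi_S$. Let $\nu$ be the law of the array $x=(x_S)_{S\subseteq[D]}$. Let $\gamma$ be the law under which all real coordinates of $x$ are independent standard Gaussians.

For any array $x$, define its \emph{shift} $x^\theta$ by
\[
x^\theta_S=\sum_{S'}c_{S'}(\theta+\tfrac\pi2 1_S)\,x_{S'}=\sum_{S'}\pm c_{S'}(\theta)\,x_{S\triangle S'} .
\]
This is an action of the torus on $\R^m\otimes(\R^2)^{\otimes D}$, in which $\theta_a$ rotates the $a$-th factor $\R^2$. It preserves $\gamma$. It also preserves $\nu$, because each inserted rotation can be absorbed into a Haar random gate. We extend it holomorphically to $\theta\in\C^D$, with $x_S^\theta\in\C^m$, and note that
\begin{equation}\label{eq:coef}
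\sum_S|c_S(\theta)|^2=\prod_a\cosh(2\operatorname{Im}\theta_a)\le e^{2|\theta|^2}.
\end{equation}

For a function $Q$ of $x$, let $\partial_aQ(x)$ be the derivative of $Q(x^\theta)$ in $\theta_a$ at $\theta=0$. The symbols $\nabla,\dv,\Delta$ refer to these derivatives, with any parameters held fixed. Thus $\partial_ax_S=\pm x_{S\triangle\{a\}}$ and $\partial_a^2x_S=-x_S$. Put
\[
F=x_\emptyset,\qquad J=\nabla F,\qquad \Gamma=JJ^T/D .
\]
Here $J$ is the $m\times D$ matrix with columns $x_{\{a\}}$, and $\Delta F=-DF$. Under $\nu$ we have $F=\sqrt2\,Z$.

\begin{definition}[Tame polynomials]
The \emph{order} of a polynomial in $x$, and possibly other variables, is the largest $|S|$ for which $x_S$ occurs in it. Its \emph{weight} is the sum of the absolute values of its coefficients. It is \emph{$p$-tame} if its degree and order are at most $p$ and its weight is at most $e^p$. It is \emph{tame} if it is $L^{O(1)}$-tame. Vectors and matrices are tame if their entries are.
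\end{definition}

The exponents hidden in the word ``tame'' will never depend on $C_0$.

\section{Combined bound}\label{sec:combined}

We first derive all our results from one statement about a flow, which the remaining sections prove.

\begin{theorem}[Transport]\label{thm:transport}
Assume (H). There is a field $v(x;z,\zeta)\in\R^D$, with parameters $z,\zeta\in\R^m$, that is smooth and satisfies $Jv=\zeta$ wherever $\Gamma(x)$ is invertible. It has the following property. Fix $z_*$ with $|z_*|^2\le M$, and put $\zeta=z_*-F(x)$ and $z_t=F(x)+t\zeta$. With $\nu$-probability at least $1-D^{-6}$, we have $|F(x)|\le D$, and the equation
\begin{equation}\label{eq:ode}
\dot\theta_t=v(x^{\theta_t};z_t,\zeta),\qquad\theta_0=0,
\end{equation}
has a solution on $[0,1]$ along which $\Gamma$ is invertible and $|\dv v+z_t\cdot\zeta|\le D^{-6}$.
\end{theorem}

Let $g$ be the standard Gaussian density on $\R^m$.

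\begin{theorem}[General density bound]\label{thm:general}
Assume (H), and let $f$ be the density of the absolutely continuous part of the law of $F$ under $\nu$. Then $f(z_*)\ge(1-D^{-5})g(z_*)$ for almost every $z_*$ with $|z_*|^2\le M$.
\end{theorem}

\begin{proof}
Fix $z_*$, and call $x$ \emph{good} if the event of Theorem~\ref{thm:transport} holds. For a fixed array $x$, write $F(\theta)=F(x^\theta)$. On the open part of the torus where $\Gamma(x^\theta)$ is invertible, and for $0\le t<1$, define
\[
u_t(\theta)=v\Big(x^\theta;\,F(\theta),\,\frac{z_*-F(\theta)}{1-t}\Big).
\]
Differentiating $Jv=\zeta$ in the parameters gives $J\,\partial v/\partial z=0$ and $J\,\partial v/\partial\zeta=I$. By the chain rule, $\dv u_t=\dv v-m/(1-t)$.

Suppose $x^\theta$ is good. Along the solution of \eqref{eq:ode} for the array $x^\theta$ we have $F=z_t$ and $(z_*-z_t)/(1-t)=\zeta$. Hence this solution, translated by $\theta$, is the trajectory of $u$ from $\theta$. By Liouville's formula, the time-$t$ flow has Jacobian at $\theta$ at least
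\[
e^{-D^{-6}}(1-t)^m\exp\Big(-\int_0^tz_{t'}\cdot\zeta\,dt'\Big)=e^{-D^{-6}}(1-t)^m\frac{g(z_t)}{g(z_0)} .
\]
Define a test function by
\[
\varphi_t(y)=\frac{g(y_0)\,1_{|y_0|\le D}}{(1-t)^m\,g(y)},\qquad\text{where }y=(1-t)y_0+tz_* .
\]
The flow is a diffeomorphism from its open domain onto its image. Changing variables gives
\[
\int\varphi_t(F(\theta))\,d\theta\ge e^{-D^{-6}}\operatorname{vol}\{\theta:x^\theta\text{ is good}\}.
\]
Averaging over $x$ and using the shift invariance of $\nu$, we get $\E_\nu\varphi_t(F)\ge1-2D^{-6}$.

Now let $t\to1$ with $D$ fixed. The function $\varphi_t$ is supported within distance $2D(1-t)$ of $z_*$ and is at most a constant times $(1-t)^{-m}$. Its integral tends to a limit at most $1/g(z_*)$. By the Lebesgue differentiation theorem for measures, $\limsup\E_\nu\varphi_t(F)\le f(z_*)/g(z_*)$ for almost every $z_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
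Take $D=\lfloor G/\log^{3C_0}G\rfloor$, $k=\lceil\sqrt D\,L^{C_0}\rceil$ and $c=1/(2C_0)$. The inequalities in (H) then hold, $k\le 2^n$, and $k=o(\sqrt{nl})$. On a chain with $l\ge n$ we have $k=o(l)$, so Theorem~\ref{thm:li} supplies the designs. On a ring with $l\ge n^3$ we have $nk=o(l)$, so Theorem~\ref{thm:gap} supplies them.

With $C=3C_0+13$ we have $N_*\le D/L^{12}$ and $20N_*\le M$. Theorem~\ref{thm:general} now gives \eqref{eq:main}. The TV bound follows because the Gaussian mass outside the ball is at most $2^Ne^{-5N_*}$.
\end{proof}

On a chain with $C\log n\le l\le n$, the same check verifies (H) for $D=\lfloor l^2/\log^{3C_0}l\rfloor$, provided $C$ is large. This is the result for smaller depths mentioned in the overview.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We may assume that the experiment is deterministic and that all POVM elements have rank one. We may also reveal $\langle\phi|\psi\rangle$ after an outcome proportional to $|\phi\rangle\langle\phi|$. Each step then reveals one amplitude.

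Let $\pi$ list the choices made and the measurement outcomes. It takes countably many values. It determines at most $N_*$ vectors $\phi$, and we let $Z_\pi$ be the projection of $\sqrt d\,\psi$ onto their span. An event $\mathcal A$ about the transcript has probability $\sum_\pi\E\,h_\pi(Z_\pi)$, where $h_\pi\ge0$ is a product of Born probabilities and an indicator. The functions $h_\pi$ do not depend on the law of $\psi$.

By (F3), on the ball $|z|^2\le10N_*$ the Haar density of $Z_\pi$ is at most $1+G^{-2}$ times the Gaussian density. Applying \eqref{eq:main} to each $\pi$ gives
\[
\Pr_U[\mathcal A]\ge(1-2G^{-2})\Pr_{\rm Haar}\big[\mathcal A\text{ and }|Z_\pi|^2\le10N_*\big].
\]

It remains to bound $|Z_\pi|^2$ in the Haar case. Given the past, the component of $\psi$ orthogonal to the current span is uniform on a sphere of some radius $r\le1$, in complex dimension $d'\ge d-N_*$. A query that enlarges the span adds $Y\sim dr^2\operatorname{Beta}(1,d'-1)$ to the squared norm. Conditioning on a measurement outcome tilts this law by the Born probability. After averaging over the phase of the new amplitude, the tilt has the form $\alpha+\beta Y$ with $\alpha,\beta\ge0$. So $Y/(dr^2)$ is a mixture of $\operatorname{Beta}(1,d'-1)$ and $\operatorname{Beta}(2,d'-1)$. In every case
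\[
\E Y^j\le(j+1)!\,(d/d')^j,\qquad \E e^{Y/2}\le\big(1-d/(2d')\big)^{-2}\le5 .
\]
Hence $\Pr_{\rm Haar}[|Z_\pi|^2>10N_*]\le(5e^{-5})^{N_*}\le G^{-2}$, and the TV distance is at most $3G^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The vector of $N$ probabilities lies in a smooth image of $\mathrm{SU}(4)^G$, which is Lebesgue null when $N>15G$. The other two laws have densities.

For the second claim, the TV distance of $p_U$ from uniform is $d^{-1}\sum_b(1-d\,p_U(b))_+$. By Theorem~\ref{thm:main} with $N=1,2$, it has mean $1/e+O(1/G)$ and variance $O(1/G)$. So it is at least $1/3$ with probability $1-O(1/G)$.

Round each gate to accuracy $1/(100G)$. This gives one of $e^{O(G\log G)}$ circuits $U'$, and $p_{U'}$ is within $0.01$ of $p_U$. The set $\mathcal A_{U'}=\{b:p_{U'}(b)>1/d\}$ then has $p_U(\mathcal A_{U'})\ge|\mathcal A_{U'}|/d+0.3$. The test checks whether some $\mathcal A_{U'}$ has empirical frequency at least $|\mathcal A_{U'}|/d+0.15$. Hoeffding's inequality and a union bound show that $O(G\log G)$ samples suffice.
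\end{proof}

\section{A vector field in the Gaussian model}\label{sec:field}

Throughout this section $x\sim\gamma$. For small constants $r_0,c_0>0$ and $0<\rho\le1$, define
\[
\Omega_\rho=\big\{(\theta,z,\zeta)\in\C^D\times\C^m\times\C^m:\ |\theta|\le\rho r_0,\ \ |z|,|\zeta|\le100\rho\sqrt M\big\}.
\]
For a scalar, vector or matrix polynomial $Q(x;z,\zeta)$ and $1\le q\le L^3$, put
\[
\|Q\|_{\rho,q}=\Big\|\sup_{\Omega_\rho}|Q(x^\theta;z,\zeta)|\Big\|_{L^{c_0D/q}(\gamma)} .
\]
This norm increases with $\rho$ and decreases with $q$. H\"older's inequality and Cauchy's estimate give
\begin{equation}\label{eq:rules}
\|QQ'\|_{\rho,q+q'}\le\|Q\|_{\rho,q}\|Q'\|_{\rho,q'},\qquad
\|\nabla Q\|_{\rho-\delta,q}\le\frac{\|Q\|_{\rho,q}}{\delta r_0},
\end{equation}
the second for scalar or vector $Q$. The absence of a dimension factor in the second bound is the reason for using these norms.

\begin{lemma}\label{lem:norms}
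For suitable $r_0,c_0$, the following hold.
\begin{itemize}
\item[(a)] For every $S$, the variable $\sup_{\theta\in\C^D,|\theta|\le1}|x^\theta_S|$ has $L^{6D}$ norm $O(\sqrt D)$.
\item[(b)] $\|J\|_{1,1}\le2\sqrt D$ and $\|I-\Gamma\|_{1,1}\le1/10$.
\item[(c)] If $Q$ is scalar, of degree at most $q$ in $x$, and $1/D\le\delta<\rho$, then
\[
\|Q\|_{\rho-\delta,q}\le D^{q+1}\sup_{\Omega_\rho}\|Q(x^\theta;z,\zeta)\|_{L^2(\gamma)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega$ be a product of centered complex balls of total real dimension at most $6D$, and let $Q$ be a random holomorphic function on it. For $\omega\in(1-\delta)\Omega$ we have $\omega+\delta\Omega\subseteq\Omega$. By the mean value inequality, $|Q(\omega)|^{6D}$ is at most $\delta^{-6D}$ times the average of $|Q|^{6D}$ over $\Omega$. Therefore
\[
\Big\|\sup_{(1-\delta)\Omega}|Q|\Big\|_{L^{6D}}\le\delta^{-1}\sup_{\Omega}\|Q\|_{L^{6D}} .
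\]
With (F1), this proves (c). For (a), take $\Omega=\{|\theta|\le2\}$ and $\delta=1/2$. By \eqref{eq:coef}, the $m$ coordinates of $x^\theta_S$ are independent Gaussians of bounded variance, so $\|x^\theta_S\|_{L^{6D}}=O(\sqrt D)$.

For (b), fact (F2) shows that $|I-\Gamma(x)|$ has $L^{c_0D}$ norm $O(\sqrt{c_0})$. By (a) and Cauchy's estimate, $\sup_{|\theta|\le r_0}|J(x^\theta)-J(x)|$ has $L^{6D}$ norm $O(r_0\sqrt D)$. Both claims follow when $r_0$ and $c_0$ are small.
\end{proof}

The next lemma inverts the Laplacian approximately and gains almost a factor $D$.

\begin{lemma}[Inverting the Laplacian]\label{lem:inverse}
Let $R(x;z,\zeta)$ be a tame scalar polynomial of degree at most $q\le L^3$ in $x$, and let $\bar R(z,\zeta)=\E_\gamma R$. Let $1/D\le\delta<\rho$. There are polynomials $h,R'$ with
\[
\Delta h+R=\bar R+R',\qquad
\|h\|_{\rho-\delta,q}=O(qL/D)\,\|R\|_{\rho,q},\qquad
\|R'\|_{\rho-\delta,q}\le\tfrac14\|R\|_{\rho,q}.
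\]
Their degrees are at most those of $R$. Their orders and the logarithms of their weights exceed those of $R$ by $O(q^3L)$.
\end{lemma}

\begin{proof}
Put $R^\circ=R-\bar R$, so that $\|R^\circ\|_{\rho,q}\le2\|R\|_{\rho,q}$. Let $\tau=4(q+4)L/D$ and $\kappa=\lceil10\tau Dq^2\rceil$. With $\exp_\kappa(y)=\sum_{j\le\kappa}y^j/j!$, set
\[
h=\int_0^\tau\exp_{\kappa-1}(t\Delta)R^\circ\,dt,\qquad R'=\exp_\kappa(\tau\Delta)R^\circ .
\]
The identity is immediate. The operator $\tau\Delta$ raises order by at most two and multiplies weight by at most $\tau Dq^2$. Taking the Gaussian mean multiplies weight by at most $q^q$. This gives the last two assertions.

\emph{Reduction to the heat semigroup.} On polynomials of degree at most $q$, the $\partial_a$ commute and are skew-adjoint in $L^2(\gamma)$, with eigenvalues in $i\{-q,\dots,q\}$. Hence $0\le-\tau\Delta\le\kappa/10$. For $t\le\tau$, both truncated exponentials are within $e^{-\kappa}\le D^{-q-4}$ of $e^{t\Delta}$ as operators on this space. They commute with complex shifts. By Lemma~\ref{lem:norms}(c), replacing them by $e^{t\Delta}$ costs at most $D^{-3}\|R^\circ\|_{\rho,q}$ in the norm $\|\cdot\|_{\rho-\delta,q}$.

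The operator $e^{t\Delta}$ is an average of real shifts, which preserve $\gamma$. It is therefore a contraction in each of our norms. This proves the bound on $h$.

\emph{Decay of the semigroup.} Let $\Pi$ be the spectral projection of $-\Delta$ onto $[0,D/4)$, and fix $z,\zeta$. For $1\le j\le q$, the degree-$j$ Hermite component of $R^\circ$ corresponds to a symmetric tensor in $(\C^m\otimes(\C^2)^{\otimes D})^{\otimes j}$. The correspondence is a multiple of an isometry and commutes with shifts.

For a standard basis tensor, the joint spectral measure of the $\partial_a/i$ is the law of $D$ independent sums of $j$ random signs. Each sum is nonzero with probability at least $1/2$. By Hoeffding's inequality, $\Pi$ maps a basis tensor to a vector of norm at most $e^{-D/16}$. Since $R$ is tame, only $\exp(L^{O(1)})$ basis tensors occur. Cauchy--Schwarz gives $\|\Pi R^\circ\|_{L^2}\le e^{-D/20}\|R^\circ\|_{L^2}$.

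A complex shift with $|\theta|\le1$ has norm at most $e^{q\sqrt D}$ on polynomials of degree $q$. Treating the ranges of $I-\Pi$ and $\Pi$ separately, we find that throughout $\Omega_\rho$,
\[
\|(e^{\tau\Delta}R^\circ)(x^\theta;z,\zeta)\|_{L^2}\le\big(e^{-\tau D/4}+e^{q\sqrt D-D/20}\big)\|R^\circ\|_{\rho,q}\le2D^{-q-4}\|R^\circ\|_{\rho,q}.
\]
Lemma~\ref{lem:norms}(c) now gives the bound on $R'$.
\end{proof}

\begin{theorem}[Approximate field]\label{thm:field}
There are real tame polynomials $v_0,\chi,H$ in $(x;z,\zeta)$ such that
\[
Jv_0=\zeta-\chi,\qquad\text{and}\qquad \dv v_0=-z\cdot\zeta+H\quad\text{whenever }F(x)=z .
\]
With $\gamma$-probability at least $1-e^{-D^{0.9}}$, the following hold at $(x^\theta;z,\zeta)$ throughout $\Omega_{1/2}$:
\[
|v_0|\le2L^{-5},\qquad|\chi|\le2D^{-30},\qquad|I-\Gamma|\le1/9,\qquad|J|\le4\sqrt D .
\]
On the same event, $|H|\le D^{-8}$ at the points of $\Omega_{1/2}$ where $z,\zeta$ are real and have norm at most $2\sqrt M$.
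\end{theorem}

\begin{proof}
Let $j_0=50L$ and $A=\sum_{j<j_0}(I-\Gamma)^j$, so that $\|A\|_{1,j_0}\le2$. For a scalar polynomial $h$, set
\[
w=D^{-1}A(\zeta-J\nabla h),\qquad v_0=\nabla h+J^Tw .
\]
Then $\chi=\zeta-Jv_0=(I-\Gamma)^{j_0}(\zeta-J\nabla h)$. Since $\Delta F=-DF$,
\begin{equation}\label{eq:div}
\dv v_0+z\cdot\zeta=H+D(z-F)\cdot w,\qquad
H:=\Delta h-Dz\cdot w+\tr\big((\nabla w)J^T\big)+z\cdot\zeta .
\end{equation}
This gives both identities for every $h$. We will choose $h$ so that $H$ hardly depends on $x$, and then show that its value is small.

\emph{Step 1: iteration.} Write $H=\Delta h+\mathcal Kh+R_0$, where $R_0$ is the value at $h=0$ and $\mathcal K$ is linear. The trace in \eqref{eq:div} is that of an $m\times m$ matrix, so it is at most $m|\nabla w||J|$. Take $\delta=1/(12(j_0+1))$. From \eqref{eq:rules} and Lemma~\ref{lem:norms}(b),
\begin{align*}
\|R_0\|_{1-3\delta,2j_0}&=O\big(M+m\delta^{-1}\sqrt{M/D}\big)=O(M),\\
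\|\mathcal Kh\|_{\rho-2\delta,q+2j_0}&=O\big(\delta^{-1}\sqrt{MD}+\delta^{-2}m\big)\|h\|_{\rho,q}=O\big(L^2\sqrt{MD}\big)\|h\|_{\rho,q}.
\end{align*}
The degree of $R_0$ in $x$ is at most $2j_0$, and $\mathcal K$ raises this degree by at most $2j_0$.

Put $\rho_j=1-3(j+1)\delta$ and $q_j=2j_0(j+1)$. For $j<j_0$, apply Lemma~\ref{lem:inverse} to $R_j$ with these parameters to get $h_j,R_j'$, and set $R_{j+1}=R_j'+\mathcal Kh_j$. Since $q_j=O(L^2)$ and $\sqrt{M/D}=L^{-11/2}$,
\[
\|R_{j+1}\|_{\rho_{j+1},q_{j+1}}\le\Big(\tfrac14+O\big(L^5\sqrt{M/D}\big)\Big)\|R_j\|_{\rho_j,q_j}\le\tfrac12\|R_j\|_{\rho_j,q_j}.
\]
Each step adds at most a fixed power of $L$ to the degree, the order and the logarithm of the weight. So all these polynomials are tame. With $h=\sum_{j<j_0}h_j$, the sum telescopes to
\[
H=\bar H(z,\zeta)+R_{j_0},\qquad\bar H=\sum_{j<j_0}\bar R_j .
\]
Let $q=q_{j_0}$. We have $\|h\|_{3/4,q}=O(L^3M/D)=O(L^{-8})$. In the norm $\|\cdot\|_{1/2,2q}$, it follows that
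\begin{equation}\label{eq:fieldnorms}
\|w\|=O(\sqrt M/D),\qquad\|v_0\|\le L^{-5},\qquad\|\chi\|\le D^{-30},\qquad\|R_{j_0}\|\le D^{-30}.
\end{equation}

\emph{Step 2: the constant term.} Fix real $z,\zeta$ of norm at most $2\sqrt M$, and let $\sigma=D^{-10}$. Let $\E'$ denote expectation when $F=z+\sigma\xi$, where $\xi$ and all other $x_S$ are independent standard Gaussian vectors. This law has density $\varphi(F)$ relative to $\gamma$, with
\[
\varphi(y)=\sigma^{-m}\exp\Big(\frac{|y|^2}2-\frac{|y-z|^2}{2\sigma^2}\Big)\le\sigma^{-m}e^{|z|^2}=e^{O(ML)} .
\]
For $s=c_0D/(2q)$ we have $ML=o(s)$, and so
\[
(\E'|Q|^2)^{1/2}\le(\E'|Q|^s)^{1/s}\le2\|Q\|_{L^s(\gamma)} .
\]
Shift invariance gives $\E_\gamma\dv(\varphi(F)v_0)=0$. The gradient of $\log\varphi$ at $F$ is $F-\xi/\sigma$, which has mean $z$ under $\E'$. Hence
\[
\E'[\dv v_0]+z\cdot\zeta=\E'[(F-\xi/\sigma)\cdot\chi].
\]
Apply $\E'$ to \eqref{eq:div} and use \eqref{eq:fieldnorms}. This gives
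\[
|\bar H(z,\zeta)|=O\big(\sigma^{-1}\sqrt D\,D^{-30}+D^{-30}+\sigma M\big)\le D^{-9}.
\]

The probability bound follows from \eqref{eq:fieldnorms} and Lemma~\ref{lem:norms}(b) by Markov's inequality, since the moments involved have order $\Omega(D/L^2)$.
\end{proof}

\section{Bounds from moments}\label{sec:moments}

We now assume (H) and compare $\nu$ with $\gamma$. Let $\nu_H$ be the law of $x$ when $W$ is replaced by a Haar unitary. We will compare $\gamma$ with $\nu_H$ through the next lemma, and $\nu_H$ with $\nu$ through the one after it.

\begin{lemma}[Near orthogonality]\label{lem:orth}
If $S\ne S'$, then $\E|\langle\psi_S|\psi_{S'}\rangle|^2\le\exp(-L^{C_0-1})$.
\end{lemma}

\begin{proof}
Absorbing the insertions at $S$ into the gates, we may assume $S=\emptyset$. The overlap is $\langle\psi_0|V|\psi_0\rangle$, where $\psi_0$ is produced by the first $\lfloor l/4\rfloor$ layers and $V$ is a unitary depending only on the middle layers. By the design property, the mean of $|\psi_0\rangle\langle\psi_0|^{\otimes2}$ is within $2^{-k}$ of its Haar value in trace norm. So the mean squared overlap is at most $\E|\tr V/d|^2+1/d+2^{-k}$.

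Let $V_1$ be the last block followed by an insertion from $S'$. Up to a phase, $\tr V=\tr(PV_1V_2V_1^\dagger)$, where $P$ is a nonidentity Pauli operator and $V_2$ is a unitary independent of $V_1$. For fixed $V_2$, the function $|\tr(PV_1V_2V_1^\dagger)/d|^2$ of $V_1$ is a matrix element between unit vectors in a representation of $\mathrm{PU}(d)$. Its Haar mean is at most $1/(d^2-1)$. By Theorem~\ref{thm:gap}, its true mean is larger by at most $O(e^{-\Omega(\lambda)})$. Finally, $\lambda$, $n$ and $k$ are all $\Omega(L^{C_0})$.
\end{proof}

\begin{lemma}[Moment matching]\label{lem:match}
Let $\mathcal E$ be an event of positive probability determined by the overlaps $\langle\psi_S|\psi_{S'}\rangle$, and let $\nu',\nu_H'$ be the laws conditioned on $\mathcal E$. Put $k_0=\sqrt D\,L^{C_0-2}$. If $Q(x)$ has degree at most $k_0$ and weight at most $e^{k_0}$, then $|\E_{\nu'}Q-\E_{\nu_H'}Q|\le e^{-\sqrt D}$.
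\end{lemma}

\begin{proof}
Write $Q$ in the complex amplitudes and their conjugates, which does not increase its weight. A global phase can be absorbed into the first gate without affecting $\mathcal E$. So unbalanced monomials have mean zero under both laws.

For a fixed prefix, a balanced monomial is $Q_1\overline{Q_2}$, with $Q_1,Q_2$ homogeneous of some degree $j\le k_0$ in $W$. By H\"older's inequality, $\E_{\rm Haar}|Q_i|^2\le2^jj!$. The design property bounds the Hermitian form $(\E-\E_{\rm Haar})Q_1\overline{Q_2}$ by $2^{-k}\|Q_1\|_{L^2}\|Q_2\|_{L^2}$. The total error is at most $2^{-k}e^{k_0}(2k_0)^{k_0}$. This is at most $e^{-\sqrt D}$ because $k\ge k_0L^2$.
\end{proof}

To control derivatives of all orders at once, put
\[
B(x)=\sum_SD^{-|S|}|x_S|^2 .
\]
The coefficients $D^{-|S|}$ sum to at most $e$. Pairing $S$ with $S\cup\{a\}$ shows that $|\partial_aB|\le\sqrt D\,B$. Hence
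\begin{equation}\label{eq:B}
B(x^\theta)\le e^{D|\theta|}B(x)\qquad\text{for real }\theta .
\end{equation}

\begin{theorem}[Transfer at a polynomial shift]\label{thm:transfer}
Let $p=L^\alpha$ for a constant integer $\alpha\ge2$, and let $C_0$ be large in terms of $\alpha$. Let $\Theta(x)\in\R^D$ and $T(x,y)$ be real and $p$-tame, where $y$ is a second array and $T$ is a matrix with at most $D$ rows and columns. Let $\beta\ge e^{-p}$. Suppose that, with $\gamma$-probability at least $1-e^{-D^{0.8}}$,
\[
|\Theta(x)|\le1/10\quad\text{and}\quad|T(x,x^{\Theta(x)})|\le\beta .
\]
Then, with $\nu$-probability at least $1-e^{-p}$,
\[
|T(x,x^{\Theta(x)})|\le3\beta\quad\text{and}\quad B(x^{\Theta(x)})\le D^3 .
\]
\end{theorem}

\begin{proof}
Put $p'=p^3$ and $s=2p^2$. There are $N'\le D^{2p'}$ sets with $|S|\le2p'$. Let $\Sigma$ be the Gram matrix of the corresponding $\psi_S$, and let $\mathcal E$ be the event $|\Sigma-I|\le\varepsilon:=D^{-10p'}$. By Lemma~\ref{lem:orth} and Markov's inequality, $\Pr[\mathcal E]\ge1-e^{-2p}$. We condition on $\mathcal E$, as in Lemma~\ref{lem:match}.

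\emph{Step 1: polynomials of low order.} For a fixed prefix and Haar $W$, the matrix $(x_S)_{|S|\le2p'}$ equals $\sqrt{2d}\,A\Sigma^{1/2}$, where $A$ is a block of a Haar unitary. By (H), $(N+N')/d\le\varepsilon$. By (F3), the density of this matrix relative to $\gamma$ is at most
\[
(1-\varepsilon)^{-NN'}\exp\Big(\varepsilon\sum_{|S|\le2p'}|x_S|^2\Big).
\]
The $L^2(\gamma)$ norm of this function is $(1-\varepsilon)^{-NN'}(1-4\varepsilon)^{-NN'/2}\le2$.

Let $Q$ be a real tame matrix of size at most $D\times D$ and order at most $2p'$. Suppose $\gamma(|Q|>\beta')\le2e^{-D^{0.8}}$ for some $\beta'\ge e^{-p}$. For $1\le s'\le D^{0.6}$, fact (F1) gives $\|Q\|_{L^{4s'}(\gamma)}\le\exp(L^{O(1)})$. Cauchy--Schwarz on the exceptional event then gives $\E_\gamma|Q|^{2s'}\le2(\beta')^{2s'}$. By the density bound,
\begin{equation}\label{eq:haarmoments}
\E_{\nu_H'}|Q|^{s'}\le3(\beta')^{s'} .
\end{equation}
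Lemma~\ref{lem:match}, applied to $\tr\big((QQ^T)^{s/2}\big)$, gives $\E_{\nu'}|Q|^s\le4D(\beta')^s$. Hence
\begin{equation}\label{eq:low}
\nu'(|Q|>2\beta')\le e^{-2p}.
\end{equation}
In particular, $|\Theta|\le1/5$ except with $\nu'$-probability $e^{-2p}$.

\emph{Step 2: truncating the shift.} Let $x_{S,j}(\theta)$ be the degree-$j$ term of the Taylor series of $x^\theta_S$, and let $y_S(\theta)=\sum_{j<p'}x_{S,j}(\theta)$. Then $Q(x)=T(x,y(\Theta(x)))$ is tame and has order at most $2p'$. Consider the event that
\begin{equation}\label{eq:close}
|x_S|\le D^p,\quad|x^\Theta_S|\le D^p,\quad|x_S^\Theta-y_S(\Theta)|\le D^42^{-p'}\qquad\text{for all }|S|\le p .
\end{equation}
On this event, $|T(x,x^\Theta)-Q(x)|\le e^{O(p^2L)}2^{-p'}\le\beta/10$.

Under $\gamma$, outside an event of probability $e^{-D}$, \eqref{eq:close} holds whenever $|\Theta|\le1/2$. This follows from Lemma~\ref{lem:norms}(a), a union bound and Cauchy's estimate. So \eqref{eq:low} applies to $Q$ with $\beta'=1.1\beta$.

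It remains to prove, except with $\nu'$-probability $O(e^{-2p})$, that $B(x^\Theta)\le D^3$ and that the last inequality of \eqref{eq:close} holds. The other two inequalities of \eqref{eq:close} then follow from the bound on $B$ and its special case $\Theta=0$.

\emph{Step 3: the remainder as a state vector.} Let $|S|\le p$, and let $\theta$ be real with $|\theta|\le1/2$. We claim that
\[
\psi(\theta+\tfrac\pi2 1_S)=\sum_{S'}\pm c_{S'}(\theta)\,\psi_{S\triangle S'}
\]
is within $3D2^{-p'}$ of its Taylor polynomial of degree $p'-1$.

The terms with $|S'|<p'$ involve nearly orthonormal vectors. By \eqref{eq:coef} and Cauchy's estimate, their sum has Taylor remainder at most $4e\,2^{-p'}$. The remaining terms vanish to order $p'$. Group them by the $p'$-th smallest element $a$ of $S'$. Within a group, summing over the part of $S'$ after $a$ restores the later rotations. These are unitary, so we may set $\theta_{a+1},\dots,\theta_D$ to zero without changing the norm of the group. Only sets $S'$ of size $p'$ then remain, and the norm is at most
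\[
2\Big(\sum_{|S'|=p'}\prod_{a'\in S'}\theta_{a'}^2\Big)^{1/2}\le2|\theta|^{p'} .
\]
There are at most $D$ groups, which proves the claim.

\emph{Step 4: the remainder at the random point.} Put $K=\lceil6\sqrt D\rceil$ and
\[
Y_{S,j}=\frac1{j!}\Big(\sum_{a_1,\dots,a_j}|\partial_{a_1}\cdots\partial_{a_j}x_S|^2\Big)^{1/2},\qquad Y_S=\sum_{j\le K}Y_{S,j}.
\]
Then $|x_{S,j}(\theta)|\le Y_{S,j}|\theta|^j$. Likewise, the degree-$j$ Taylor term of $\psi(\theta+\frac\pi2 1_S)$ has norm at most $(\sqrt D|\theta|)^j/j!$. Note that
\begin{equation}\label{eq:tail}
\sum_{j>K}(\sqrt D/2)^j/j!\le e^{-8\sqrt D}.
\end{equation}
We treat two kinds of polynomial $P$ together, each with a number $\varrho$:
\begin{itemize}
\item[(i)] $P(\theta)=\sum_{j\le K}x_{S,j}(\theta)$ for arbitrary $S$, with $\varrho=2$;
\item[(ii)] $P(\theta)=\sum_{p'\le j\le K}x_{S,j}(\theta)$ for $|S|\le p$, with $\varrho=4D2^{-p'}$.
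\end{itemize}
By \eqref{eq:tail} and Step 3, on the real ball $|\theta|\le1/2$ we have $P(\theta)=Xr(\theta)$, where $r$ depends only on the prefix and $|r(\theta)|\le\varrho$.

Take an $e^{-D}$-net of this ball with at most $e^{2D^2}$ points. The polynomial $P$ is $Y_S$-Lipschitz on the ball, and $|P(\theta)|\le Y_S(2|\theta|)^K$ outside it. Therefore
\[
|P(\Theta)|\le\max_{\rm net}|P|+e^{-D}Y_S+Y_S(2|\Theta|)^K .
\]
For Haar $W$ and a fixed unit vector $r$, we have $|Xr|^2\sim2d\operatorname{Beta}(N,d-N)$, so $\|Xr\|_{L^{D^2}}\le2D$. Under $\nu_H'$, the maximum over the net thus has $L^{D^2}$ norm at most $2e^2D\varrho$, and $\|Y_S\|_{L^{D^2}}\le2De^{\sqrt D}$. By \eqref{eq:haarmoments} with $Q=\Theta$ and $s'=2sK$, the $L^{2s}$ norm of $(2|\Theta|)^K$ is at most $3\cdot5^{-K}$. Together these give $\|P(\Theta)\|_{L^s(\nu_H')}\le16D\varrho$.

Now $|P(\Theta(x))|^s$ is a polynomial in $x$. Its degree and the logarithm of its weight are at most $\sqrt D\,L^{O(1)}$. Lemma~\ref{lem:match} therefore gives
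\[
\|P(\Theta)\|_{L^s(\nu')}\le17D\varrho .
\]
In case (ii), Markov's inequality and a union bound over the at most $D^p$ sets give $|P(\Theta)|\le D^32^{-p'}$ for all of them. In case (i), the sum $\sum_SD^{-|S|}|P(\Theta)|^2$ has $L^{s/2}$ norm $O(D^2)$, so it is at most $D^3/4$. Each statement fails with probability at most $e^{-2p}$.

Finally we bound the terms with $j>K$. Lemma~\ref{lem:match} gives $\E_{\nu'}|x_S|^2\le D$ for every $S$. By \eqref{eq:tail} and Markov's inequality,
\[
\sum_SD^{-|S|}\Big(\sum_{j>K}2^{-j}Y_{S,j}\Big)^2\le e^{-\sqrt D}
\]
except with probability $e^{-\sqrt D}$. When $|\Theta|\le1/2$, adding these terms back gives $B(x^\Theta)\le D^3$ and the last inequality of \eqref{eq:close}.
\end{proof}

\section{Following the flow}\label{sec:flow}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Take $v_0,\chi,H$ from Theorem~\ref{thm:field}. Let $p_0\ge L^2$ be a fixed power of $L$ such that $v_0,\chi,H,J,\Gamma$ and their first two derivatives are $p_0$-tame. Put
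\[
\Lambda=e^{p_0^3},\qquad\eta=\Lambda^{-4},\qquad j_1=10p_0^3 .
\]
Where $B\le D^4$ and $|z|,|\zeta|\le D$, every variable in these polynomials is at most $D^{p_0}$. On that region, the derivatives in $(\theta,z)$ of each of $v_0,\nabla v_0,\chi,\nabla\chi,H,J,\Gamma$ have norm at most $\Lambda$.

Define the exact field and a polynomial approximation of it by
\[
v=v_0+D^{-1}J^T\Gamma^{-1}\chi,\qquad v_1=v_0+D^{-1}J^T\sum_{j<j_1}(I-\Gamma)^j\chi .
\]
Then $Jv=\zeta$, as required.

\emph{Step 1: a polynomial path.} Replace $v$ by $v_1$ in \eqref{eq:ode}. The Taylor coefficients of the solution are
\[
\Theta^{(j)}(x)=\frac1{j!}\Big(\zeta\cdot\frac{\partial}{\partial z}+v_1\cdot\nabla\Big)^{j-1}v_1,
\]
evaluated at $z=F(x)$ and $\zeta=z_*-F(x)$. They are tame for $j\le j_1$. Set $\Theta_t=\sum_{j=1}^{j_1}\Theta^{(j)}t^j$.

With $\gamma$-probability at least $1-e^{-D^{0.8}}$, the event of Theorem~\ref{thm:field} holds and $|F(x)|^2\le M$. On this event $|v_1|\le3L^{-5}$ throughout $\Omega_{1/2}$. By Cauchy's estimate, $|\nabla v_0|,|\nabla v_1|\le1/10$ and $|\nabla\chi|\le D^{-29}$ throughout $\Omega_{1/4}$. For complex $|t|\le4$ we have $|z_t|\le9\sqrt M$. By Picard iteration, the solution for $v_1$ is holomorphic on this disc and has norm at most $12L^{-5}$. Consequently
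\begin{equation}\label{eq:taylor}
|\Theta^{(j)}|\le12L^{-5}4^{-j}.
\end{equation}
For $t\in[0,1]$, the values $\Theta_t$ and $\dot\Theta_t$ are thus within $2^{-j_1}$ of that solution and its derivative. At the point $(x^{\Theta_t};z_t,\zeta)$ we obtain
\begin{equation}\label{eq:list}
|I-\Gamma|\le\tfrac19,\quad|\nabla v_0|\le\tfrac1{10},\quad|\chi|,|\nabla\chi|\le D^{-29},\quad|H|\le D^{-8},\quad|\dot\Theta_t-v_1|\le\eta .
\end{equation}

\emph{Step 2: transfer.} Each quantity in \eqref{eq:list} has the form $T(x,x^{\Theta_t})$ with $T$ tame. Choose a fixed power $p\ge p_0^4$ of $L$ for which all these $T$, all $\Theta_t$ and all $\Theta^{(j)}$ with $j\le j_1$ are $p$-tame. This choice involves only the Gaussian model. Now fix $C_0$ as Theorem~\ref{thm:transfer} requires.

Apply that theorem to each quantity at each grid time $t\in\eta\mathbb Z\cap[0,1]$. Apply it also, with zero shift, to $F$ and to the coefficients in \eqref{eq:taylor}. The total failure probability is $O(\eta^{-1}e^{-p})\le D^{-6}$. Outside the failure event, the following hold under $\nu$.
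\begin{itemize}
\item At every grid time, \eqref{eq:list} holds with the right sides tripled, and $B(x^{\Theta_t})\le D^3$.
\item $|F(x)|\le3\sqrt M$, and $|\dot\Theta_t|,|\ddot\Theta_t|\le1$ for all $t\in[0,1]$.
\end{itemize}

\emph{Step 3: the true trajectory.} Fix such an $x$, and consider the tube of pairs $(t,\theta)$ with $t\in[0,1]$ and $|\theta-\Theta_t|\le\Lambda^{-2}$. Each pair has a grid time $t'$ with $|\theta-\Theta_{t'}|\le2\Lambda^{-2}$ and $|z_t-z_{t'}|\le D\eta$. By \eqref{eq:B}, we have $B\le D^4$ on the segment from $\Theta_{t'}$ to $\theta$. Our derivative bounds then show that, throughout the tube,
\[
|I-\Gamma|\le\tfrac12,\qquad|\nabla v_0|\le\tfrac12,\qquad|\chi|,|\nabla\chi|\le D^{-28},\qquad|H|\le D^{-7}.
\]
In the tube we also have $|J|\le2\sqrt D$, and the derivative of $J$ in any unit direction has norm at most $(2D^2B)^{1/2}\le2D^3$. It follows that $|\nabla(v-v_0)|\le D^{-25}$. Hence $|\nabla v|\le1$ and $|\dv(v-v_0)|\le D^{-24}$.

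Since $|I-\Gamma|\le1/2$, we have $|v-v_1|\le2^{-j_1}\le\eta$. So $|\dot\Theta_t-v(x^{\Theta_t};z_t,\zeta)|\le4\eta$ at the grid times. At all other times this difference is $O(D\Lambda\eta)\le\Lambda^{-5/2}$. By Gr\"onwall's inequality, the solution of \eqref{eq:ode} satisfies $|\theta_t-\Theta_t|\le2\Lambda^{-5/2}$ as long as it stays in the tube. It therefore never reaches the boundary of the tube, and it exists on all of $[0,1]$.

Along this solution $F(x^{\theta_t})=z_t$, because $Jv=\zeta$. Theorem~\ref{thm:field} now gives
\[
|\dv v+z_t\cdot\zeta|\le|H|+D^{-24}\le D^{-6}.\qedhere
\]
\end{proof}

\section*{Statement of AI Use}
This paper and its proofs were produced by an AI system and have not been independently refereed.

\end{document}
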